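# A Short Proof of the Linear Expansion for Distribution Function Estimators from Ranked Set Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen and Zamanzade obtained linear expansions, in weighted supremum norms, for the stratified, likelihood and moment estimators of a continuous distribution function from ranked set samples. We give a short, self-contained proof of their theorem under the same assumptions: rankings are perfect, the set size is fixed, and the stratum proportions converge, with positive limits for the two extreme ranks (for all ranks in the case of the stratified estimator). One application of the mean value theorem bounds the remainder by a quadratic term, for every data set and at every point. For the expansion based on the actual stratum proportions, this also gives the rate $n^{-1/2}$ and allows weight exponents in $[0,1)$ rather than $[0,1/2)$. The tail expansions and the functional central limit theorem follow.

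**Key words:** Empirical process; estimating equation; judgement post-stratification; unbalanced samples; weighted supremum norm.

## 1 Introduction and setting

When measurements are expensive and comparisons are cheap, it pays to rank a small set of $k$ units and measure only one of them. In ranked set sampling (McIntyre 1952), the rank of the measured unit is chosen beforehand. In judgement post-stratification (MacEachern et al. 2004), the unit is chosen first and its rank is recorded afterwards.

With perfect rankings, both designs produce independent pairs $(X_1,R_1),\dots,(X_n,R_n)$ with $R_i\in\{1,\dots,k\}$. Given $R_i=r$, the variable $X_i$ has distribution function $B_r\circ F$. Here $F$ is an unknown continuous distribution function, and

$$
B_r(p):=\sum_{i=r}^k\binom ki p^i(1-p)^{k-i},\qquad \beta_r(p):=B_r'(p)=C_r\,p^{r-1}(1-p)^{k-r}
$$

with $C_r:=k\binom{k-1}{r-1}$. Since $B_r(p)$ is the probability that a $\mathrm{Bin}(k,p)$ variable is at least $r$,

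$$
\sum_{r=1}^kB_r(p)=kp\qquad\text{and}\qquad 1-B_r(p)=B_{k+1-r}(1-p). \tag{1}
$$

Asymptotic results for estimators of $F$ were obtained by Stokes and Sager (1988) and Huang (1997) in balanced designs, and by Chen (2001) for a moment estimator. Dümbgen and Zamanzade (2013, 2020) treat three estimators in unbalanced designs. Their main result is a linear expansion in a weighted supremum norm, which is Theorem 1 in the 2013 talk and Theorem 2 in the 2020 article. Theirs is the only proof in this generality that we know of. Their analysis builds on the strict monotonicity of the likelihood score (their Lemma 1), on facts and inequalities for $B_r$ and the score weights (their Lemma 7), and on results about empirical processes quoted from Shorack and Wellner (1986).

The present note derives the theorem from an exact identity for the estimation error. We remove the poles from the score equation, hold its weights fixed at the estimate, and apply the mean value theorem. This needs no concavity of the likelihood, no preliminary consistency or localization, and no separate treatment of the extreme tails.

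Several ingredients are known. The fact that the score weights become smooth and positive after multiplication by $p(1-p)$ is part of Lemma 7(a) of Dümbgen and Zamanzade (2020). Linearizing estimating equations with parameter-dependent weights is classical, see Ferguson (1958). So is the martingale method for weighted empirical processes, see Pyke and Shorack (1968) and Shorack and Wellner (1986). We prove what we use of these. Our contribution is the observation that here the linearization is valid globally, with one constant for all data sets and all points.

Section 2 recalls the estimators, Section 3 states the results, and the appendix contains the proofs.

## 2 Estimation paradigms

Throughout we condition on the ranks, so the stratum sizes $N_r:=\#\{i:R_i=r\}$ are fixed. Let $\widehat F_r$ be the empirical distribution function of the $X_i$ with $R_i=r$, and put $\widehat F_r:=0$ if $N_r=0$.

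**Stratification (Stokes and Sager 1988).** If no stratum is empty, set

$$
\widehat F^{\mathrm S}:=\frac1k\sum_{r=1}^k\widehat F_r .
$$

**Likelihood (Kvam and Samaniego 1994).** Let $\widehat F^{\mathrm L}(x)$ maximize

$$
L(x,p):=\sum_{r:N_r>0}N_r\Big[\widehat F_r(x)\log B_r(p)+\big(1-\widehat F_r(x)\big)\log\big(1-B_r(p)\big)\Big]
$$

over $p\in[0,1]$, where $0\log0:=0$. A maximizer exists because $L(x,\cdot):[0,1]\to[-\infty,0]$ is continuous. Our argument applies to every maximizer, so uniqueness is not needed. For $0<p<1$,

$$
\frac{\partial}{\partial p}L(x,p)=\sum_{r=1}^kN_r\,w_r(p)\big(\widehat F_r(x)-B_r(p)\big),\qquad w_r:=\frac{\beta_r}{B_r(1-B_r)}. \tag{2}
$$

**Moments (Chen 2001).** Let $\widehat F^{\mathrm M}(x)$ be the unique $p\in[0,1]$ with

$$
\sum_{r=1}^kN_r\big(\widehat F_r(x)-B_r(p)\big)=0 .
$$

Each estimator uses the $X_i$ only through the indicators $1_{[X_i\le x]}$. Almost surely, these equal $1_{[F(X_i)\le F(x)]}$ for all $x$, and $F(X_i)$ has distribution function $B_{R_i}$. We may therefore assume that $F(t)=t$ on $[0,1]$.

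## 3 Asymptotics

Let $\boldsymbol\pi_n$ be the vector of proportions $\pi_{nr}:=N_r/n$. For $\mathrm Z\in\{\mathrm S,\mathrm M,\mathrm L\}$ we impose the following condition.

**Assumption (A).** The set size $k$ is fixed and $\boldsymbol\pi_n\to\boldsymbol\pi=(\pi_r)_{r=1}^k$ as $n\to\infty$. If $\mathrm Z=\mathrm S$, all $\pi_r$ are positive. If $\mathrm Z=\mathrm M$ or $\mathrm Z=\mathrm L$, then $\pi_1$ and $\pi_k$ are positive.

**Empirical processes and weights.** For $u\in[0,1]$ let

$$
\mathbb V_r(u):=\sqrt{N_r}\,\big(\widehat F_r(B_r^{-1}(u))-u\big).
$$

These are independent uniform empirical processes with sample sizes $N_r$, and $\mathbb V_r\equiv0$ if $N_r=0$. For a probability vector $\mathbf a$ (with positive entries if $\mathrm Z=\mathrm S$) and $0<t<1$, define

$$
\gamma_r^{\mathrm S}(\mathbf a,t):=\frac1{k\sqrt{a_r}},\qquad
\gamma_r^{\mathrm M}(\mathbf a,t):=\frac{\sqrt{a_r}}{\sum_sa_s\beta_s(t)},\qquad
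\gamma_r^{\mathrm L}(\mathbf a,t):=\frac{\sqrt{a_r}\,w_r(t)}{\sum_sa_sw_s(t)\beta_s(t)}.
$$

The approximating process comes in two versions:

$$
\mathbb V_n^{\mathrm Z}(t):=\sum_{r=1}^k\gamma_r^{\mathrm Z}(\boldsymbol\pi_n,t)\,\mathbb V_r(B_r(t)),\qquad
\overline{\mathbb V}{}_n^{\mathrm Z}(t):=\sum_{r=1}^k\gamma_r^{\mathrm Z}(\boldsymbol\pi,t)\,\mathbb V_r(B_r(t)).
$$

Dümbgen and Zamanzade use the first in their article and the second in their talk. We cover both.

**Theorem 1** (Linear expansions). *Let $\mathrm Z\in\{\mathrm S,\mathrm M,\mathrm L\}$, assume (A), and let $\delta\in[0,1/2)$. Then*

$$
\sup_{t\in(0,1)}\frac{\big|\sqrt n\,(\widehat F^{\mathrm Z}(t)-t)-\mathbb V_n^{\mathrm Z}(t)\big|}{t^\delta(1-t)^\delta}\to_p0\qquad\text{as }n\to\infty, \tag{3}
$$

$$
\sup_{t\in(0,c]\cup[1-c,1)}\frac{|\mathbb V_n^{\mathrm Z}(t)|}{t^\delta(1-t)^\delta}\to_p0\qquad\text{as }n\to\infty,\ c\downarrow0. \tag{4}
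$$

*Both statements also hold with $\overline{\mathbb V}{}_n^{\mathrm Z}$ in place of $\mathbb V_n^{\mathrm Z}$. For $\mathbb V_n^{\mathrm Z}$ itself, the supremum in (3) is $O_p(n^{-1/2})$ for every $\delta\in[0,1)$.*

The last sentence is an addition to the original theorem. The slides of the talk show an extra factor $\sqrt n$ in (4). This is a misprint: the factor is absent from the article, and it would contradict Theorem 3 below.

The next two results of Dümbgen and Zamanzade follow from the same estimates.

**Theorem 2** (Tail behaviour). *Let $\mathrm Z\in\{\mathrm S,\mathrm M,\mathrm L\}$, assume (A), and let $\kappa\in[1/2,1)$. As $n\to\infty$ and $c\downarrow0$,*

$$
\sup_{t\in(0,c]}\ t^{-\kappa}\,\Big|\sqrt n\,(\widehat F^{\mathrm Z}(t)-t)-\frac{\mathbb V_1(B_1(t))}{k\sqrt{\pi_{n1}}}\Big|\to_p0,
$$

$$
\sup_{t\in[1-c,1)}(1-t)^{-\kappa}\,\Big|\sqrt n\,(\widehat F^{\mathrm Z}(t)-t)-\frac{\mathbb V_k(B_k(t))}{k\sqrt{\pi_{nk}}}\Big|\to_p0 .
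$$

**Theorem 3** (Limiting distributions). *Let $\mathrm Z\in\{\mathrm S,\mathrm M,\mathrm L\}$ and assume (A). Then $\sqrt n\,(\widehat F^{\mathrm Z}-F)$ converges in distribution in $\ell_\infty([0,1])$ to*

$$
\mathbb G^{\mathrm Z}:=\sum_{r=1}^k\gamma_r^{\mathrm Z}(\boldsymbol\pi,\cdot)\ \mathbb G_r\circ B_r,
$$

*where $\mathbb G_1,\dots,\mathbb G_k$ are independent Brownian bridges and the weights are extended continuously to $[0,1]$.*

**Why the tails need no separate argument.** The direct way to linearize (2) is to replace $w_r(p)$ by $w_r(t)$. Since $w_r$ has poles at $0$ and $1$, this is accurate only if $|p-t|$ is small compared with $t(1-t)$. The estimator does not satisfy that condition uniformly, because it equals $0$ to the left of the smallest observation. However, all $w_r$ have the same simple poles, and a common factor affects neither the roots of (2) nor the weights $\gamma_r^{\mathrm L}$. Once this factor is removed, only Lipschitz functions on a compact set remain, and a bound on the absolute error $|p-t|$ suffices.

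## Appendix: Proofs

The first lemma gives the moment and likelihood estimators a common estimating equation without poles.

**Lemma 4.** *Let $v_r:=1$ if $\mathrm Z=\mathrm M$, and $v_r(p):=p(1-p)w_r(p)$ if $\mathrm Z=\mathrm L$. Then $v_r$ extends to a rational function which is finite and positive on $[0,1]$. For every $t$, the value $p=\widehat F^{\mathrm Z}(t)$ satisfies*

$$
\sum_{r=1}^k\pi_{nr}\,v_r(p)\big(\widehat F_r(t)-B_r(p)\big)=0. \tag{5}
$$

**Proof.** Only $\mathrm Z=\mathrm L$ needs an argument. Write $B_r(p)=p^rP_r(p)$. The polynomial $P_r$ is positive on $[0,1]$, because $B_r>0$ on $(0,1]$ and $P_r(0)=\binom kr$. The first claim follows, since by (1),

$$
v_r(p)=\frac{C_r}{P_r(p)\,P_{k+1-r}(1-p)}.
$$

If the maximizer $p$ lies in $(0,1)$, the derivative (2) vanishes there, and multiplying by $p(1-p)/n$ gives (5). If $p\in\{0,1\}$, then $L(t,p)\ge L(t,1/2)>-\infty$ forces $\widehat F_r(t)=p=B_r(p)$ whenever $N_r>0$. So (5) holds in this case too. $\square$

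The second lemma is a standard bound. Its proof uses Doob's inequality: a right-continuous, square-integrable martingale $M$ on $[0,b]$ satisfies $\mathbb E\sup_{u\le b}M(u)^2\le4\,\mathbb E M(b)^2$.

**Lemma 5.** *For $\lambda\in[0,1)$, the second moment of*

$$
W_\lambda:=\sum_{r=1}^k\ \sup_{u\in(0,1)}\frac{|\mathbb V_r(u)|}{(u(1-u))^{\lambda/2}}
$$

*is bounded by a constant depending only on $k$ and $\lambda$. In particular, $W_\lambda=O_p(1)$.*

**Proof.** Fix $r$ with $N_r>0$. For $U$ uniform on $[0,1]$, the process $(1_{[U\le u]}-u)/(1-u)=1-1_{[U>u]}/(1-u)$ is a martingale in $u\in[0,1)$. Hence so is $\mathbb V_r(u)/(1-u)$, which has second moment $u/(1-u)$. Doob's inequality gives $\mathbb E\sup_{u\le b}\mathbb V_r(u)^2\le8b$ for $b\le1/2$. Summing over the intervals $(2^{-j-1},2^{-j}]$, we get

$$
\mathbb E\sup_{u\in(0,1/2]}\frac{\mathbb V_r(u)^2}{(u(1-u))^\lambda}\le\sum_{j=1}^\infty 8\cdot2^{-j}\cdot2^{(j+2)\lambda}<\infty .
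$$

The reflection $U\mapsto1-U$ yields the same bound on $[1/2,1)$. $\square$

**Proof of Theorem 1.** Let $n$ be so large that $\pi_{nr}\ge\pi_r/2$ for all $r$, and put

$$
\Delta(t):=\sum_{r=1}^k|\mathbb V_r(B_r(t))|.
$$

*Step 1: The weights.* Let $\mathrm Z\in\{\mathrm M,\mathrm L\}$. Consider

$$
g_r(\mathbf a,p,u):=\frac{v_r(p)}{\sum_sa_s\,v_s(p)\,\beta_s(u)}
$$

for $p,u\in[0,1]$ and probability vectors $\mathbf a$ with $a_1\ge\pi_1/2$ and $a_k\ge\pi_k/2$. The denominator is positive, because $\beta_1>0$ on $[0,1)$ and $\beta_k>0$ on $(0,1]$. Thus the $g_r$ are rational functions without poles on a compact convex set. Choose $A$ such that they are all bounded by $A$ and are $A$-Lipschitz for the $\ell_1$-norm. By definition,

$$
\gamma_r^{\mathrm Z}(\mathbf a,t)=\sqrt{a_r}\,g_r(\mathbf a,t,t). \tag{6}
$$

So the functions $\gamma_r^{\mathrm Z}(\boldsymbol\pi_n,\cdot)$ extend to $[0,1]$, are bounded by $A$, are $2A$-Lipschitz, and converge uniformly to $\gamma_r^{\mathrm Z}(\boldsymbol\pi,\cdot)$. For $\mathrm Z=\mathrm S$ the weights do not depend on $t$, and these properties are immediate with a suitable $A$.

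*Step 2: The remainder.* Let $\mathrm Z\in\{\mathrm M,\mathrm L\}$, fix $t\in[0,1]$, and put $p:=\widehat F^{\mathrm Z}(t)$. With this $p$ held fixed, define

$$
h(u):=\sum_{r=1}^k\pi_{nr}\,v_r(p)\,B_r(u).
$$

By (5) and the mean value theorem, there is a point $\xi$ between $t$ and $p$ such that

$$
\sum_{r=1}^k\pi_{nr}\,v_r(p)\big(\widehat F_r(t)-B_r(t)\big)=h(p)-h(t)=(p-t)\,h'(\xi).
$$

Here $h'(\xi)$ is the denominator of $g_r(\boldsymbol\pi_n,p,\xi)$. Multiplying by $\sqrt n/h'(\xi)$ gives the exact identity

$$
\sqrt n\,(p-t)=\sum_{r=1}^k\sqrt{\pi_{nr}}\ g_r(\boldsymbol\pi_n,p,\xi)\,\mathbb V_r(B_r(t)). \tag{7}
$$

We use (7) twice. First, it shows that $|\xi-t|\le|p-t|\le A\,\Delta(t)/\sqrt n$. Second, by (6), its right-hand side becomes $\mathbb V_n^{\mathrm Z}(t)$ when $(p,\xi)$ is replaced by $(t,t)$. This replacement changes it by at most $A\,(|p-t|+|\xi-t|)\,\Delta(t)$. Consequently,

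$$
\big|\sqrt n\,(\widehat F^{\mathrm Z}(t)-t)-\mathbb V_n^{\mathrm Z}(t)\big|\le\frac{2A^2\,\Delta(t)^2}{\sqrt n}\qquad\text{for all }t\in[0,1]. \tag{8}
$$

For $\mathrm Z=\mathrm S$ the left-hand side is zero by (1), so (8) holds for all three estimators.

*Step 3: Conclusion.* By (1), $B_r(t)\le kt$ and $1-B_r(t)\le k(1-t)$. Hence, for $\lambda\in[0,1)$ and $t\in(0,1)$,

$$
\Delta(t)\le k\,W_\lambda\,(t(1-t))^{\lambda/2}. \tag{9}
$$

For any $\delta\in[0,1)$, inequalities (8) and (9) bound the supremum in (3) by $2A^2k^2W_\delta^2/\sqrt n$. This is $O_p(n^{-1/2})$ by Lemma 5.

Now let $\delta<1/2$ and choose $\lambda\in(2\delta,1)$. Both $|\mathbb V_n^{\mathrm Z}|$ and $|\overline{\mathbb V}{}_n^{\mathrm Z}|$ are at most $A\Delta$. By (9), the supremum in (4) is therefore at most $Ak\,W_\lambda\,c^{\lambda/2-\delta}$ for either process, which proves (4) for both. Finally, (9) and Step 1 give

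$$
\sup_{t\in(0,1)}\frac{|\mathbb V_n^{\mathrm Z}(t)-\overline{\mathbb V}{}_n^{\mathrm Z}(t)|}{t^\delta(1-t)^\delta}\le k\,W_{2\delta}\,\max_r\big\|\gamma_r^{\mathrm Z}(\boldsymbol\pi_n,\cdot)-\gamma_r^{\mathrm Z}(\boldsymbol\pi,\cdot)\big\|_\infty\to_p0,
$$

so (3) holds for $\overline{\mathbb V}{}_n^{\mathrm Z}$ as well. $\square$

**Proof of Theorem 2.** By the last assertion of Theorem 1 with $\delta=\kappa$, we may replace $\sqrt n\,(\widehat F^{\mathrm Z}(t)-t)$ by $\mathbb V_n^{\mathrm Z}(t)$.

Since $\beta_1(0)=k$ and $\beta_r(0)=0$ for $r\ge2$, formula (6) gives $\gamma_1^{\mathrm Z}(\boldsymbol\pi_n,0)=1/(k\sqrt{\pi_{n1}})$. For $\mathrm Z=\mathrm S$ this holds by definition. Moreover, $B_r(t)\le\binom k2t^2\le(kt)^2$ for $r\ge2$, by a union bound over pairs of trials. Choose $\lambda\in(\kappa,1)$. By Step 1,

$$
\Big|\mathbb V_n^{\mathrm Z}(t)-\frac{\mathbb V_1(B_1(t))}{k\sqrt{\pi_{n1}}}\Big|
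\le2At\,|\mathbb V_1(B_1(t))|+A\sum_{r=2}^k|\mathbb V_r(B_r(t))|
\le A(2+k)\,W_\lambda\,t^\lambda .
$$

After division by $t^\kappa$, the supremum over $(0,c]$ is at most $A(2+k)W_\lambda\,c^{\lambda-\kappa}$, which tends to zero in probability.

The same argument applies at the right endpoint. There one uses $\beta_k(1)=k$ and, for $r<k$, $\beta_r(1)=0$ and $1-B_r(t)\le k^2(1-t)^2$. $\square$

**Proof of Theorem 3.** At $t\in\{0,1\}$ we have $\Delta(t)=0$ almost surely, so $\overline{\mathbb V}{}_n^{\mathrm Z}(t)=0$ and, by (8), $\widehat F^{\mathrm Z}(t)=t$. By Theorem 1 with $\delta=0$, it thus suffices to find the limit of $\overline{\mathbb V}{}_n^{\mathrm Z}$.

Strata with $\pi_r=0$ have weight zero in this process. Hence it is the image of the independent processes $(\mathbb V_r)_{r:\pi_r>0}$ under a fixed continuous linear map. For these strata $N_r\to\infty$. By Donsker's theorem, the uniform empirical process converges in distribution in $\ell_\infty([0,1])$ to a Brownian bridge as the sample size tends to infinity. The continuous mapping theorem completes the proof. $\square$
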